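# Classifying the Task Complexity of Peer Prediction by Nonnegative Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many tasks are needed to reward informative reports without ground truth, when garbling one's reports must never be worth more than $\varepsilon$. It is known that $\varepsilon=0$ is attainable if the joint distribution of the signals has full rank, and unattainable otherwise. We show that the singular distributions split into two exponentially separated classes according to their *nonnegative rank*. If the nonnegative rank is full, $\Theta(\log(1/\varepsilon))$ tasks are necessary and sufficient. If it is not, bounded payments require $\tilde\Theta(1/\varepsilon)$ tasks and unrestricted payments require $\tilde\Theta(1/\sqrt\varepsilon)$. Under a positivity condition, we sharpen these rates to $\Theta(1/(\varepsilon\log(1/\varepsilon)))$ and $\Theta(1/\sqrt\varepsilon)$. Finally, we show that the rate for bounded payments can change when this condition fails.

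## 1 Introduction

Machine learning systems often have to score a source of labels without knowing the correct labels. A crowdsourcing platform pays a worker by comparing her answers with those of another worker, and a training algorithm scores a classifier against noisy annotations. *Multi-task peer prediction* [4] studies scores that are computed from a batch of such comparisons. A good score should never encourage the source to garble what it knows, and it should pay an informative source substantially more than an uninformative one.

Mutual information has both properties [11], but it cannot be estimated without bias from a fixed number of tasks. The squared determinant of the joint distribution can be, which gives an exactly truthful mechanism [8] and is the idea behind a noise-robust training loss [16]. However, the determinant vanishes on singular distributions, and these arise whenever there are more possible answers than underlying types of task. Recent work shows that exact truthfulness forces this defect [10].

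At a singular distribution, we must therefore tolerate some incentive $\varepsilon$ to garble. Mechanisms that learn the distribution achieve this with $O(1/\varepsilon^2)$ tasks [13, 14]. These results leave open how the number of tasks must grow as $\varepsilon$ shrinks, and whether the answer is the same for all singular distributions. An impossibility that disappears after logarithmically many tasks is a much weaker obstacle than one that persists for polynomially many.

We show that both situations occur, and we characterize exactly when. Suppose that the correlation between two agents can be explained by a hidden variable that has fewer values than the scored agent has answers. Then polynomially many tasks are required. For every other singular distribution, logarithmically many tasks are necessary and sufficient. Thus, rank governs exact truthfulness, whereas nonnegative rank governs approximate truthfulness.

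Our lower bounds hold at each individual distribution, even for a mechanism that is tailored to it. We treat both bounded and unrestricted payments, and the dividing line is the same in both cases.

## 2 Related Work

The closest work to ours is that of Kong [10], who studies polynomial dependence measures that satisfy the data processing inequality exactly. She shows that such a measure is trivial if the garbled variable has the larger alphabet, and that it is divisible by the squared determinant if the alphabets have equal size. Aznag et al. [1] prove the divisibility for binary alphabets, and Kong [8, 9] constructs exactly truthful mechanisms. By contrast, we ask by how much the inequality must fail. The algebraic results cannot distinguish our two classes, because a polynomial that vanishes on all matrices of deficient nonnegative rank vanishes on all singular matrices.

Shnayder et al. [14] and Schoenebeck and Yu [13] give approximately truthful mechanisms that do not need full rank. Their guarantees also compare entire strategy profiles, whereas we consider the incentives of one agent. Zheng et al. [17] study when strict truthfulness is possible given partial knowledge of the distribution.

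Our mechanisms use three existing ideas. Aznag et al. [1] estimate the information associated with the quadratic score from a random number of tasks, and we do the same for arbitrary convex polynomials. We separate distributions with Blackwell's argument [2]. We also gain a logarithmic factor in bias through polynomial approximation, as Jiao et al. [7] and Wu and Yang [15] do for entropy estimation.

## 3 Notation

On each of $N$ independent tasks, Alice receives one of $m\ge2$ signals and Bob receives one of $n$ signals. Their joint distribution is the *prior* $P$, a nonnegative $m\times n$ matrix whose entries sum to 1. We write $r_i$ for its $i$th row, $p_i$ for the mass of that row, $u_i=r_i/p_i$ for the corresponding posterior, and $q=\sum_i r_i$ for Bob's marginal. Rows of mass zero are omitted from sums that involve $u_i$. A prior is *dependent* if its rank is at least 2, and *singular* if its rank is less than $m$.

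As in [1, 8], Alice applies one *strategy* independently to every task. A strategy is an $m\times m$ column-stochastic matrix $T$, and it turns $P$ into the *garbling* $TP$. It is *uninformative* if its columns are identical. For any real matrix $X$, we write $\bar X$ for the result of merging all rows into the first. Thus, $\bar P$ is the garbling in which Alice always reports 1.

A *mechanism* pays Alice a function of the $N$ pairs of reports. Its expected payment $f(P)$ is a homogeneous polynomial of degree $N$ in the entries of $P$, and every such polynomial comes from a mechanism. Randomized payments can be replaced by their conditional expectations. A mechanism is *bounded* if all payments lie in $[0,1]$.

**Example 1.** Two graders rate essays on a five-point scale. Each essay is either good or bad, and the ratings are independent given its quality, as in the model of Dawid and Skene [5]. Bob gives every rating to good essays with positive probability.

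**Example 2.** Alice's signal is uniform on $\mathbb Z_4$. With probability $t>0$, Bob's signal is Alice's plus a fair bit, and otherwise it is uniform and independent of hers. This prior is circulant, with eigenvalues proportional to $1$, $t(1\pm\mathrm i)/2$, and $0$. It therefore has rank 3 for every $t$.

## 4 Preliminary Definitions

### 4.1 Nonnegative Rank

**Definition 1 (Nonnegative Rank [3]).** The *nonnegative rank* $\operatorname{rank}_+P$ is the least number of nonnegative rank-one matrices that sum to $P$. A prior is *deficient* if $\operatorname{rank}_+P<m$. A deficient prior is *noisy* if it has such a decomposition into fewer than $m$ terms, one of which has no zero column.

A deficient prior is one that Alice could have produced from a signal that leaves one answer unused.

**Lemma 1.** *A prior $P$ is deficient if and only if it is a garbling of a prior $Q$ whose last row is zero. If $P$ is noisy, the first row of $Q$ can be chosen to be strictly positive.*

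*Proof.* Write each term of a decomposition as a column probability vector times a nonnegative row vector. Use the former as columns of $T$ and the latter as rows of $Q$, padding $Q$ with zero rows. In the noisy case, put the distinguished term first. Conversely, $TQ$ is a sum of one nonnegative rank-one matrix for each nonzero row of $Q$. ∎

### 4.2 Information and Polynomials

**Definition 2 ($\psi$-Information).** For a continuous convex function $\psi$ on the probability simplex, let $I_\psi(P)=\sum_i p_i\psi(u_i)$. We write $B(P)$ for the case $\psi(u)=\|u\|_2^2$.

The function $I_\psi$ is continuous, and Jensen's inequality gives $I_\psi(TP)\le I_\psi(P)$. If $T$ is uninformative, then $I_\psi(TP)=\psi(q)$.

We will also use the inequality of the Markov brothers [12]. If a polynomial $v$ of degree at most $d$ satisfies $|v|\le R$ on an interval of length $\ell$, then throughout that interval
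$$\frac{|v^{(k)}|}{k!}\le R\,\frac{(4d^2/\ell)^k}{(2k)!}\qquad\text{for all }k\ge0. \tag{1}$$
By Taylor expansion at an endpoint, any point at distance $x$ from the interval satisfies
$$|v|\le R\cosh\big(2d\sqrt{x/\ell}\big). \tag{2}$$

## 5 Incentive Criteria

### 5.1 Violation and Gain

**Definition 3 (Violation).** The *violation* of a mechanism is the maximum of $f(TP)-f(P)$ over all priors $P$ and strategies $T$.

A strategy of Bob merely replaces $P$ with another prior. Violation $\varepsilon$ therefore means that truth-telling is dominant up to $\varepsilon$, whatever the prior. Since a constant payment has no violation, we need a second criterion.

**Definition 4 (Gain).** The *gain* of a mechanism at $P$ is the minimum of $f(P)-f(TP)$ over uninformative strategies $T$.

**Definition 5 (Optimal Violation).** Let $\varepsilon_N(P)$ be the infimum of the violation over bounded $N$-task mechanisms with gain at least $1/2$ at $P$. Define $\varepsilon^\infty_N(P)\le\varepsilon_N(P)$ in the same way with unrestricted payments.

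Any smaller positive constant could replace $1/2$, because gain can be amplified.

**Lemma 2.** *Suppose that a bounded $N$-task mechanism has violation $\varepsilon$ and gain at least $g>0$ at $P$. Then $\varepsilon_{LN}(P)\le L\varepsilon$ for $L=\lceil4/g^2\rceil$.*

*Proof.* Run the mechanism on $L$ disjoint blocks, and use each payment as the bias of a coin. Pay 1 if the fraction of heads is at least $f(P)-g/2$, and pay 0 otherwise. The new expected payment is a nondecreasing $L$-Lipschitz function of the old one. By Hoeffding's inequality, its gain is at least $1-2e^{-2}>1/2$. ∎

### 5.2 Limitations

We fix the prior and the alphabets and let $N$ grow, so implicit constants may depend on them unless we say otherwise. Our mechanisms are analyzed only against the strategies of Section 3. Strategies that act jointly on several tasks are studied by Frongillo [6], and allowing them preserves our lower bounds.

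## 6 Using Nonnegative Rank to Design Mechanisms

This section proves the upper bounds in Table 1, and Section 7 proves the lower bounds.

**Table 1.** The optimal violation at a dependent prior for large $N$. In the last row the bounds differ by a factor of $\log N$. For bounded payments, both ends of that range are attained (Section 8).

| Prior | Bounded: $\varepsilon_N(P)$ | Unrestricted: $\varepsilon_N^\infty(P)$ | Theorems |
|---|---|---|---|
| $\operatorname{rank}P=m$ | $0$ | $0$ | 3 (known) |
| $\operatorname{rank}P<m=\operatorname{rank}_+P$ | $e^{-\Theta(N)}$ | $e^{-\Theta(N)}$ | 4, 11 |
| Deficient and noisy | $\Theta\big(\frac1{N\log N}\big)$ | $\Theta\big(\frac1{N^2}\big)$ | 6, 8 |
| Deficient | $\Omega\big(\frac1{N\log^2N}\big)$, $O\big(\frac1{N\log N}\big)$ | $\Omega\big(\frac1{N^2\log N}\big)$, $O\big(\frac1{N^2}\big)$ | 6, 8 |

### 6.1 Full Rank

The first row follows from Kong's construction [8].

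**Theorem 3.** *If $\operatorname{rank}P=m$, then $\varepsilon_N(P)=0$ for all large $N$.*

*Proof.* Take the square of an $m\times m$ minor that is nonzero at $P$. A strategy $T$ multiplies it by $(\det T)^2\le1$, and this factor is zero if $T$ is uninformative. Rescale the payments into $[0,1]$ and apply Lemma 2. ∎

### 6.2 Full Nonnegative Rank

The next mechanism serves any compact class of nondeficient priors, including singular ones.

**Theorem 4.** *Let $\mathcal K$ be a compact set of priors of nonnegative rank $m$. There exists $c>0$ such that, for all large $N$, some bounded mechanism has violation at most $e^{-cN}$ and gain at least $1-e^{-cN}$ at every $P\in\mathcal K$.*

The proof rests on separating $\mathcal K$ from all priors that have a rare signal.

**Lemma 5.** *There exist $\beta>0$, an integer $k$, and convex functions $\psi_1,\dots,\psi_J$ with the following properties.*

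*(a) Each $\psi_j(u)$ is the expectation of a $[0,1]$-valued function $\chi_j$ of $k$ independent draws from $u$.*

*(b) If $P\in\mathcal K$ and the prior $Q$ has a row of mass less than $\beta$, then $I_{\psi_j}(P)\ge I_{\psi_j}(Q)+3\beta$ for some $j$.*

*Proof of Lemma 5.* Fix $P\in\mathcal K$ and a prior $Q$ with a zero row. The garblings of $Q$ form a compact convex set of deficient priors, which does not contain $P$. Hence some matrix $A$, with rows $A_i$, satisfies
$$\langle A,P\rangle>\max_T\langle A,TQ\rangle.$$
For $\psi(u)=\max_i\langle A_i,u\rangle$, the left side is at most $I_\psi(P)$ and the right side equals $I_\psi(Q)$.

The inequality $I_\psi(P)>I_\psi(Q)$ survives any sufficiently close uniform approximation of $\psi$. Replace the maximum with a log-sum-exp, add a small multiple of $\|u\|_2^2$, and approximate the result in $C^2([0,1]^n)$ by a polynomial. This polynomial is convex on the simplex, where it is also the expectation of a function of finitely many draws from $u$. An increasing affine transformation puts that function in $[0,1]$.

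The strict inequality holds in a neighborhood of $(P,Q)$, and the set of all pairs under consideration is compact. We thus obtain finitely many $\psi_j$ for which $\max_j\big(I_{\psi_j}(P)-I_{\psi_j}(Q)\big)$ has a positive minimum over these pairs. Uniform continuity gives (b) for small enough $\beta$. ∎

*Proof of Theorem 4.* We first describe a procedure with an unlimited supply of tasks. To flip a coin of type $j$, read one task and note Alice's report $i$. Continue reading until she has reported $i$ another $k$ times. Apply $\chi_j$ to Bob's reports on those $k$ tasks, and use the result as the probability of heads. When the reports have distribution $Q$, this coin has bias exactly $I_{\psi_j}(Q)$.

Flip $L$ coins of each type on fresh tasks, and let $\hat I_j$ be the fraction of heads of type $j$. Pay 1 if some $P\in\mathcal K$ satisfies $\hat I_j\ge I_{\psi_j}(P)-\beta$ for all $j$, and pay 0 otherwise. Let $F(Q)$ be the expected payment. The coins are independent, the payment is nondecreasing in every coin, and garbling cannot raise any bias. Therefore, $F(TQ)\le F(Q)$ for all $T$ and $Q$.

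Except with probability $\zeta=2Je^{-2\beta^2L}$, every $\hat I_j$ is within $\beta$ of its mean. It follows that $F\ge1-\zeta$ on $\mathcal K$. By Lemma 5(b), it also follows that $F(Q)\le\zeta$ whenever $Q$ has a row of mass less than $\beta$. In particular, $F(TP)=F(\bar P)\le\zeta$ for uninformative $T$.

Now set $L=\lfloor\beta N/(2J(k+1))\rfloor$, and pay 0 if the procedure has not finished within $N$ tasks. The resulting expected payment satisfies $0\le f\le F$. If $Q$ has a row of mass less than $\beta$, then $F(Q)-f(Q)\le\zeta$.

Otherwise, every task that we read advances the procedure with conditional probability at least $\beta$. Only $JL(k+1)\le\beta N/2$ advances are needed, so Hoeffding's inequality gives $F(Q)-f(Q)\le e^{-\beta^2N/2}$. Thus, $F-f$ is exponentially small uniformly over all priors, which proves both claims. ∎

### 6.3 Arbitrary Priors

At a deficient prior we cannot afford to pay nothing whenever a signal is rare. Instead, we estimate $B$ with uniformly small bias.

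**Theorem 6.** *Every dependent prior satisfies $\varepsilon_N(P)=O(1/(N\log N))$ and $\varepsilon^\infty_N(P)=O(1/N^2)$.*

The bias comes from answers that Alice reports only once, and the following lemma corrects for them.

**Lemma 7.** *Let $1\le k\le N/3$ be an integer, and let $\xi=288/(kN)$. There is a function $\nu$ on $\{0,\dots,N\}$ with $\nu(0)=0$, $\nu(1)=1/N$, and $|\nu|\le e^{6k}\xi$ such that*
$$\omega(p)=\mathbb E\,\nu(\mathrm{Bin}(N,p))$$
*is nondecreasing and concave on $[0,1]$, with $0\le\omega(p)\le\min(p,\xi)$.*

*Proof of Lemma 7.* Let $\Phi$ be the Fejér polynomial of degree $k-1$, defined by $\Phi(\sin^2\theta)=\sin^2(k\theta)/(k^2\sin^2\theta)$. It satisfies $\Phi(0)=1$ and $0\le\Phi(t)\le\min(1,1/(k^2t))$ on $[0,1]$. By (1), $\Phi\ge1/2$ on $[0,1/(4k^2)]$. Hence
$$\int_0^1\Phi(t)^3\,dt\ge\frac1{32k^2},\qquad\int_0^1t\,\Phi(t)^3\,dt\le\frac3{2k^4}.$$

Let $S(x)=\sum_j\gamma_jx^j$ satisfy $S(0)=S'(0)=0$ and $S(1)=1$, with $S''(x)$ proportional to $\Phi(1-x)^3$. Then $S$ is convex and increasing on $[0,1]$ and has degree at most $3k$. The value $S'(1)$ is the ratio of the two integrals, so $S'(1)\ge k^2/48$. By (1), $\sum_j|\gamma_j|\le\cosh(6k)$.

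Put $M=\lfloor N/(3k)\rfloor$, so that $MS'(1)\ge1/\xi$, and define
$$\nu(t)=\frac1{MS'(1)}\left(1-\sum_j\gamma_j\binom{N-jM}{t}\Big/\binom Nt\right).$$
The claims about $\nu$ follow from $\sum_j\gamma_j=1$, $\sum_jj\gamma_j=S'(1)$, and the coefficient bound. The binomial theorem gives
$$\omega(p)=\frac{1-S((1-p)^M)}{MS'(1)}.$$
This function is nondecreasing, concave, and at most $\xi$, with $\omega(0)=0$ and $\omega'(0)=1$. ∎

*Proof of Theorem 6.* Let $N_i$ be the number of tasks on which Alice reports $i$. Let $U_i$ be the fraction of pairs of these tasks on which Bob's two reports agree, with $U_i=0$ if $N_i<2$. Given $N_i\ge2$, the mean of $U_i$ is $\|u_i\|_2^2$. We pay
$$\sum_i\big(N_i/N-\nu(N_i)\big)U_i.$$
The weight vanishes when $N_i<2$, so the expected payment is $\sum_i(p_i-\omega(p_i))\|u_i\|_2^2$. This lies between $B-m\xi$ and $B$ at every prior, and so the violation is at most $m\xi$. As $\xi\to0$, the gain tends to
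$$B(P)-\|q\|_2^2=\sum_ip_i\|u_i-q\|_2^2>0.$$

For unrestricted payments, take $k=\lfloor N/3\rfloor$ and multiply the payment by a constant. For bounded payments, take $k=\lfloor(\ln N)/30\rfloor$. Then $|\nu|=O(N^{-4/5})$, so the payments eventually lie in $[-1,2]$. Rescale them and apply Lemma 2. ∎

## 7 Lower Bounds on the Violation

### 7.1 Deficient Priors

We now show that an unused answer rules out the exponential rate of Theorem 4.

**Theorem 8.** *There are constants $K$ and $N_*$, depending only on $m$, such that the following holds for $N\ge N_*$. If $P$ is deficient and $\lambda=\ln N$, every mechanism with violation $\varepsilon$ satisfies*
$$f(P)-f(\bar P)\le K\lambda N^2\varepsilon.$$
*If the mechanism is bounded, it also satisfies*
$$f(P)-f(\bar P)\le K\lambda(N\ln N)\varepsilon+K/N^2.$$
*If $P$ is noisy, both bounds hold with $\lambda$ equal to a constant that depends only on $P$.*

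The plan is to merge one row into another in small steps, and to use the unused answer to show that each step lowers the payment by only about $\varepsilon$.

Take $Q$ from Lemma 1, and let $\tau\in[0,1]$ be the smallest entry of its first row. In the noisy case, set $\lambda=\ln(2/\tau)$. Let $d=\lceil10\log_2N\rceil$. We prove the two bounds together, using the following parameters.

| Payments | $R$ | $\rho$ |
|---|---|---|
| Bounded | $1$ | $d/(11N)$ |
| Unrestricted | $f(Q)-f(\bar Q)+2\varepsilon$ | $d^2/(400N^2)$ |

We assume that $N$ is large enough that $\rho\le1$. Every garbling $X$ of $Q$ can be garbled further into $\bar Q$, so in both cases
$$|f(X)-f(\bar Q)|\le R. \tag{3}$$

Fix $1<j<m$, and suppose that rows $2,\dots,j-1$ of $Q$ have already been merged into the first row. Call the resulting first row $a$ and the $j$th row $b$. Then $a\ge\tau b$ entrywise. We write $f[x_1,x_2,x_3]$ for the value of $f$ when rows $1$, $j$, and $m$ of this matrix are replaced with $x_1$, $x_2$, and $x_3$. Define
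$$\phi(s)=f[a+sb,\ (1-s)b,\ 0].$$
Increasing $s$ is a garbling, so
$$\phi(s')\le\phi(s)+\varepsilon\qquad\text{for }-\tau\le s\le s'\le1. \tag{4}$$

For $0<s<1$, we bring in the unused answer through the polynomial
$$W_s(\alpha,y)=f\big[(1-\alpha)(a+sb),\ (1-s-y)b,\ \alpha(a+sb)+yb\big]-\phi(s).$$
For $\alpha\in[0,1]$, it satisfies
$$W_s(\alpha,y)\le\varepsilon\quad\text{and}\quad|W_s(0,y)|\le\varepsilon\qquad\text{for }0\le y\le1-s, \tag{5}$$
$$\phi(s+y)-\phi(s)\le W_s(\alpha,y)+\varepsilon\qquad\text{for }-\alpha(s+\tau)\le y\le1-s. \tag{6}$$
For (5), Alice moves parts of rows $1$ and $j$ to row $m$, and when $\alpha=0$ she can undo this by merging row $m$ into row $j$. For (6), she merges row $m$ into row $1$. The range in (6) includes negative $y$, for which the matrix is still a prior because $a\ge\tau b$.

We will use (5) and (6) to bound $W_s$ for $y\ge0$ and then extrapolate to $y<0$. To do so, we first reduce the degree.

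**Lemma 9.** *For $\alpha\in[0,1]$ and $y\in[0,1-s]$, each of $z\mapsto W_s(z,y)$ and $z\mapsto W_s(\alpha,z)$ is within $R2^{-d}$ of its degree-$d$ Taylor polynomial at $0$ on $[-\rho,\rho]$.*

*Proof of Lemma 9.* Let $c_k$ be the coefficient of $z^k$. It suffices to show that $|c_k|\rho^k\le2^{-k}$ for $k>d$.

Up to an additive constant, each function is $f(X+zZ)$, where $X$ is a prior and the entries of $Z$ have absolute sum at most 2. For bounded payments, expanding the product over the tasks gives $|c_k|\le\binom Nk2^k\le(2eN/k)^k$, which suffices.

For unrestricted payments, (1) and (3) on $[0,1]$ give $|c_k|\le R(4N^2)^k/(2k)!$ for the first function. For the second, note that at $z=0$ rows $1$, $j$, and $m$ hold the shares $(1-\alpha)s$, $1-s$, and $\alpha s$ of $b$. Some row $h$ holds at least $1/3$. Let $G(z_1,z_2)$ be the value of $f-f(\bar Q)$ after moving $z_1b$ from row $h$ to row $m$ and $z_2b$ from row $h$ to row $j$. By (3), $|G|\le R$ on $[0,1/6]^2$.

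Our function is $G(z,-z)$ up to a constant. Applying (1) in each variable gives
$$|c_k|\le R\sum_{i=0}^k\frac{(24N^2)^k}{(2i)!\,(2k-2i)!}\le R\,\frac{(96N^2)^k}{(2k)!}\le R\left(\frac{178N^2}{k^2}\right)^k.$$
Thus $|c_k|\rho^k\le R2^{-k}$ for both functions, which is the required bound with the factor $R$ included. ∎

Now let
$$\sigma=\varepsilon+R2^{-d},\qquad\kappa=\frac1{40d^2},\qquad\eta(s)=\kappa\min\left(\frac{\rho(s+\tau)}2,\ 1-s\right).$$

**Lemma 10.** *For every $s\in(0,1)$, we have $\phi(s-\eta(s))-\phi(s)\le50\sigma$.*

*Proof of Lemma 10.* Let $D$ be the supremum over $s$ of the positive part of the left side. It is finite because $\phi$ is a polynomial. Fix $s$, and put $\eta=\eta(s)$, $\ell=\min(\rho,1-s)/2$, and $\alpha_0=\kappa\rho$. Then
$$\eta\le2\kappa\ell\le\ell/2\qquad\text{and}\qquad\eta\le\alpha_0(s+\tau).$$

Let $y\in[0,\ell]$. Starting from $t=s+y$, repeat the step $t\mapsto t-\eta(t)$ until $t\le s$. Each step has length at least $\eta/2$, so there are at most $1+2y/\eta$ steps, and the last ends in $[-\tau,s]$. Together with (4), this gives $\phi(s)-\phi(s+y)\le\varepsilon+D(1+2y/\eta)$. By (5) and (6),
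$$|W_s(\alpha,y)|\le(2\sigma+D)(1+2y/\eta)\qquad\text{for all }\alpha\in[0,1].$$

We next use the fact that $W_s$ nearly vanishes at $\alpha=0$. By Lemma 9, its Taylor polynomial in $\alpha$ is bounded on $[0,\rho]$ by $(3\sigma+D)(1+2y/\eta)$. By (1), this polynomial changes between $0$ and $\alpha_0$ by at most $2d^2\kappa=1/20$ times that bound. Adding $|W_s(0,y)|\le\sigma$ and the truncation error gives
$$|W_s(\alpha_0,y)|\le(3\sigma+D/20)(1+2y/\eta).$$

Finally, we extrapolate in $y$. Let $w$ be the degree-$d$ Taylor polynomial of $W_s(\alpha_0,\cdot)$, and let $A=4\sigma+D/20$. Then $|w(y)|\le A(1+2y/\eta)$ on $[0,\ell]$. The polynomial $v(y)=(w(y)-w(0))/y$ therefore satisfies $|v|\le4A/\eta$ on $[\eta,\ell]$. Since $2\eta/(\ell-\eta)\le8\kappa$, inequality (2) gives
$$|v(-\eta)|\le\frac{4A}\eta\cosh\big(2/\sqrt5\big)\le\frac{6A}\eta.$$
Hence $|w(-\eta)|\le7A$. Applying Lemma 9 and then (6) at $(\alpha_0,-\eta)$, we get
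$$\phi(s-\eta)-\phi(s)\le7A+2\sigma=30\sigma+\tfrac7{20}D.$$
Because $s$ was arbitrary, $D\le30\sigma+\frac7{20}D$, and so $D\le50\sigma$. ∎

*Proof of Theorem 8.* The implicit constants in this proof are absolute. Let $\delta=N^{-4}$. Starting from $t=1-\delta$, repeat the step $t\mapsto t-\eta(t)$ until $t\le\delta$. Each step either multiplies $t+\tau$ by $1-\kappa\rho/2$ or multiplies $1-t$ by $1+\kappa$. The number of steps is therefore at most
$$2+\frac2{\kappa\rho}\ln\frac{1+\tau}{\delta+\tau}+\frac2\kappa\ln\frac1\delta=O(\lambda\Lambda),$$
where $\Lambda=N\ln N$ for bounded payments and $\Lambda=N^2$ for unrestricted payments.

By (1) and (3), $\phi$ changes by at most $2N^2R\delta$ on each of $[0,\delta]$ and $[1-\delta,1]$. Lemma 10 and (4) now give
$$\phi(0)-\phi(1)\le4R/N^2+\varepsilon+O(\lambda\Lambda\sigma)=O(\lambda\Lambda\varepsilon+R/N^2).$$
Summing over $j=2,\dots,m-1$, we obtain
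$$f(Q)-f(\bar Q)\le O(m\lambda\Lambda\varepsilon+mR/N^2).$$
For bounded payments $R=1$. For unrestricted payments $R=f(Q)-f(\bar Q)+2\varepsilon$, so the last term can be absorbed once $N$ is large in terms of $m$. The theorem follows because $f(P)\le f(Q)+\varepsilon$ and $\bar P=\bar Q$. ∎

The gain at $P$ is at most $f(P)-f(\bar P)$, so Theorem 8 gives the lower bounds in the last two rows of Table 1.

### 7.2 Singular Priors

Every singular prior lies on a quadratic curve that passes through multiples of deficient priors. As a result, the rate in Theorem 4 cannot be improved beyond the constant in the exponent.

**Theorem 11.** *If $P$ is singular, then $\varepsilon^\infty_N(P)\ge e^{-O(N)}$.*

*Proof.* Consider a mechanism with violation $\varepsilon$ and gain at least $1/2$ at $P$. The polynomial $g(X)=f(X)-f(\bar X)$ is homogeneous of degree $N$. By Theorem 8, every deficient prior $X$ satisfies $-\varepsilon\le g(X)\le KN^2(\ln N)\varepsilon$.

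Write $P=V_1V_2$, where $V_1$ and $V_2$ are real matrices of sizes $m\times(m-1)$ and $(m-1)\times n$. With $\mathbf 1$ denoting all-ones matrices, let
$$X(t)=\big(tV_1+(1-t)\mathbf 1\big)\big(tV_2+(1-t)\mathbf 1\big).$$
Both factors are positive on some interval $[0,t_0]$ with $0<t_0<1$. On this interval, $X(t)$ is a bounded positive multiple of a deficient prior, so homogeneity gives $|g(X(t))|\le e^{O(N)}\varepsilon$. Since $g(X(t))$ has degree at most $2N$ in $t$, inequality (2) gives
$$\tfrac12\le g(P)=g(X(1))\le\cosh\big(4N/\sqrt{t_0}\big)\,e^{O(N)}\varepsilon. \qquad∎$$

## 8 Deficient Priors without Noise

Theorem 8 is weaker by a factor of $\log N$ when the prior is not noisy. For bounded payments, this loss is unavoidable.

**Theorem 12.** *Let $P^*$ be the $3\times2$ prior with rows $(\frac12,0)$, $(0,\frac12)$, and $(0,0)$. Then $\varepsilon_N(P^*)=\Theta(1/(N\log^2N))$.*

*Proof.* Theorem 8 gives the lower bound. For the upper bound, we reward the logarithm of Alice's uncertainty about Bob. We use three blocks of $N$ tasks, which affects only the constant.

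Take $\nu$, $\omega$, and $\xi$ from Lemma 7 with $k=\lfloor(\ln N)/30\rfloor$. Let $v_i=1-\|u_i\|_2^2$, and define
$$E(P)=\sum_ip_iv_i=1-B(P),\qquad\tilde E(P)=\sum_i(p_i-\omega(p_i))v_i.$$
Then $0\le\tilde E\le E\le\tilde E+3\xi$, and garbling cannot decrease $E$. We claim that if $\min(q_1,q_2)\ge1/4$, every garbling $P'=TP$ satisfies
$$\tilde E(P)-\tilde E(P')\le24\,\xi\,E(P'). \tag{7}$$

The left side is at most $3\xi$, so we may assume that $E(P')<1/8$. Then at most one row of $P'$ has mass below $1/16$. Indeed, if two did, the third would have both entries at least $1/8$ and would contribute at least $1/8$ to $E(P')$.

Let $\mu(p)=\omega(p)/p$ with $\mu(0)=1$. This function is nonincreasing and takes values in $[0,1]$. Jensen's inequality gives $p'_lv'_l\ge\sum_iT_{li}p_iv_i$, so
$$\tilde E(P')\ge\sum_ip_iv_i\Big(1-\sum_lT_{li}\,\mu(p'_l)\Big).$$
The rows with $p'_l\ge1/16$ contribute at most $16\xi$ in total to the inner sum. The remaining row, if there is one, contributes at most $T_{li}\mu(T_{li}p_i)=\omega(T_{li}p_i)/p_i\le\mu(p_i)$. Thus $\tilde E(P')\ge\tilde E(P)-16\xi E(P)$, which proves (7).

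Now let $L=\lfloor N^{1/10}\rfloor$ and $H=\sum_{j=1}^L1/j$, and define
$$h(x)=\frac1H\sum_{j=1}^L\frac{(1-x)^j}j.$$
On $[0,1]$, this function is decreasing and convex, with $|h'(x)|\le\min(L,1/x)/H$ and $|h''|\le L^2$. Whenever (7) holds, we therefore have
$$h(\tilde E(P'))-h(\tilde E(P))\le\frac{24\xi(1+3\xi L)}H=O\left(\frac1{N\log^2N}\right). \tag{8}$$

It remains to pay approximately $h(\tilde E)$. Let $M=\lfloor N/L\rfloor$, and define $E_0$ like $\tilde E$ but with $\omega_0(p)=(1-(1-p)^M)/M$ in place of $\omega$. Computed on $M$ tasks, the statistic $\sum_i\max(N_i-1,0)(1-U_i)/M$ lies in $[0,1]$ and has mean $E_0$. The first block supplies $L$ independent copies of it. Replacing powers with products of distinct copies gives unbiased estimators $Z_0\in[0,1]$ of $h(E_0)$ and $Z_1\in[-L,0]$ of $h'(E_0)$.

On the second block, compute
$$Z_2=\sum_i\big(\nu_0(N_i)-\nu(N_i)\big)(1-U_i),\qquad\nu_0(t)=\frac1M\left(1-\binom{N-M}t\Big/\binom Nt\right).$$
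The functions $\nu_0$ and $\nu$ agree at $0$ and $1$, so $Z_2$ has mean $\tilde E-E_0$. Moreover, $|Z_2|=O(N^{-4/5})$ and $|\tilde E-E_0|=O(1/M)$. Hence $Z_0+Z_1Z_2$ lies in $[-o(1),1+o(1)]$, and uniformly over priors its mean is
$$h(E_0)+h'(E_0)(\tilde E-E_0)=h(\tilde E)+O(L^2/M^2)=h(\tilde E)+O(N^{-8/5}).$$

Rescale this statistic into $[0,1]$ by an affine map that tends to the identity. Pay it only if Bob reports each signal at least $N/3$ times in the third block. The probability of this event does not depend on Alice's strategy, and it is exponentially small if $\min(q_1,q_2)<1/4$. By (8), the violation is $O(1/(N\log^2N))$.

At $P^*$, the event has probability tending to 1, and $h(\tilde E)=h(0)=1$. At every uninformative garbling of $P^*$, we have $\tilde E\ge1/2-3\xi$ and so $h(\tilde E)=O(1/H)$. The gain therefore tends to 1. ∎

We have not determined the exact logarithmic factor for every deficient prior that is not noisy. This does not affect the dividing line between the exponential and polynomial rates.

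## 9 Conclusion

We proved that a dependent prior can be rewarded with violation $\varepsilon$ from $O(\log(1/\varepsilon))$ tasks if and only if its nonnegative rank equals the number of Alice's answers. For singular priors this rate is optimal, and all deficient priors require polynomially many tasks even with unrestricted payments.

The examples of Section 3 show what this means for a designer. In Example 1, the prior is deficient and noisy. If the ratings are dependent, then $\Theta(1/(\varepsilon\log(1/\varepsilon)))$ essays are necessary and sufficient with bounded payments, and $\Theta(1/\sqrt\varepsilon)$ with unrestricted payments.

In Example 2, the answer depends on $t$. At $t=1$ the nonnegative rank is 4, because no rank-one term can be positive on two diagonal entries without being positive where the prior is zero. The deficient priors form a closed set by Lemma 1, so $\Theta(\log(1/\varepsilon))$ tasks are necessary and sufficient for all $t$ near 1. As $t\to0$, the four posteriors approach the uniform distribution within a fixed plane. They eventually lie in a triangle with strictly positive vertices, which makes the prior deficient and noisy. Adding noise to Bob's signal therefore raises the task complexity exponentially, although the rank never changes.
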